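\documentclass[10pt,amsmath,amssymb,aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\par\noindent\textit{Proof (sketch):} }{\hfill$\square$\par\smallskip}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\smallskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textit{\textbf{#1.}} ---}

\begin{document}

\title{A two-amplitude proof that one $T$-gate makes density modelling hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A quantum circuit can be easy to simulate and still have an output
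distribution which is hard to learn. Hinsche \textit{et al.} showed that,
if learning parities with noise is hard, this happens for nearest-neighbour
Clifford circuits of depth $n^{\Omega(1)}$ containing one $T$-gate. We give
a short, self-contained proof of their theorem. Our circuit spends one
nearest-neighbour gate on each secret bit, and until its last layer its state
has at most two nonzero amplitudes. The secret is recovered by comparing
learned probabilities with $2^{-n}$. The proof consists of one identity, one
inequality and a union bound. It needs no Clifford compilation theorem, no
embedding lemma and no earlier hardness result for distribution learning.
\end{abstract}

\maketitle

\noindent Computing the predictions of a known model and inferring an unknown
model from data are different tasks, and quantum circuits show how far apart
they can be. The output probabilities of a Clifford circuit with a few
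$T$-gates can be computed in polynomial time~\cite{AG}. Without $T$-gates they
can also be learned from samples, by linear algebra. However, Hinsche
\textit{et al.}~\cite{Hinsche} discovered that one $T$-gate makes the learning
task at least as hard as \emph{learning parities with noise} (LPN), even for
circuits on a line whose depth is an arbitrarily small power of their width.

Their key observation, on which we also build, is that a $T$-gate can supply
the noise of an LPN sample. They turn it into a theorem with three tools. The
first is the hardness theorem of Kearns \textit{et al.}~\cite{Kearns} for
noisy parity distributions. The second is the theorem of Bravyi and
Maslov~\cite{BM} that every Clifford unitary has a nearest-neighbour circuit
of linear depth, which removes the long-range gates that compute the parity.
The third is an embedding argument, which lowers the depth by adding idle
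qubits and transfers the learned hypothesis back to the smaller system.
Nietner's analogous result for free fermions~\cite{Nietner} follows the same
plan, with a swap network for the routing.

In this letter we prove the theorem without these tools. Rather than computing
a parity on a superposition of all inputs, we write the secret into one branch
of a cat state and let the two branches interfere. Only one nonzero bit string
has to be followed through the circuit, which is local from the outset. One
formula then describes the output on all $n$ qubits, identifies it with LPN,
and shows how to decode.

\runin{Setting}
We work in the learning model of Ref.~\cite{Hinsche}. An \emph{evaluator} for
a distribution $Q$ on $\{0,1\}^n$ is an efficient algorithm for the map
$z\mapsto Q(z)$.

\begin{problem}[Density modelling]\label{prob}
Let $\D$ be a known class of distributions on $\{0,1\}^n$. From parameters
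$\eps,\delta\in(0,1)$ and independent samples of any $P\in\D$, produce an
evaluator for some $Q$ with $\tv(P,Q)\leq\eps$, failing with probability at
most $\delta$.
\end{problem}

\noindent We call $\D$ \emph{efficiently learnable with respect to an
evaluator} if a classical or quantum algorithm does this in time
$\mathrm{poly}(n,1/\eps,1/\delta)$. The hypothesis $Q$ need not belong to
$\D$.

The class of interest is $\D_T(n,d)$. It consists of the distributions
$P(z)=|\langle z|U\ket{0^n}|^2$, where $U$ is a circuit of depth at most $d$
on a line of $n$ qubits, made of nearest-neighbour Clifford gates and exactly
one gate $T=\mathrm{diag}(1,e^{i\pi/4})$.

\runin{Hardness of learning with one $T$-gate}
An LPN sample for a secret $s\in\{0,1\}^k$ is a pair $(x,s\cdot x\oplus e)$,
where $x$ is uniform and $e$ is an independent bit that equals $1$ with
probability $\eta$. The LPN assumption says that $s$ cannot be found from such
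samples in polynomial time. Like Ref.~\cite{Hinsche}, we use it only at the
rate $\eta=\sin^2(\pi/8)$.

\begin{theorem}[Hinsche \textit{et al.}]\label{thm}
Let $d(n)=n^{\Omega(1)}$. If the LPN assumption holds, then $\D_T(n,d(n))$ is
not efficiently learnable with respect to an evaluator.
\end{theorem}

\begin{proofsketch}
Apply $H$ and then $T$ to the first qubit. This creates the branches
$\ket{00\cdots0}$ and $\ket{10\cdots0}$. Now walk the $1$ to the right,
copying it with a CNOT when $s_i=1$ and moving it with a SWAP when $s_i=0$.
For example, $s=101$ gives
\begin{equation*}
1000\xrightarrow{\mathrm{CNOT}}1100\xrightarrow{\mathrm{SWAP}}
1010\xrightarrow{\mathrm{CNOT}}1011 .
\end{equation*}
The state becomes $(\ket{0^n}+e^{i\pi/4}\ket{a})/\sqrt2$ with
$a=(s,1,0,\dots,0)$. After a layer of Hadamard gates the output distribution
is
\begin{equation*}
P(z)=2^{-n}\bigl(1+(-1)^{a\cdot z}/\sqrt2\bigr),
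\end{equation*}
which is that of an LPN sample followed by fair coins. Testing whether a
learned probability lies below $2^{-n}$ reveals $a\cdot z$ for almost all $z$.
Flipping bit $i$ of a random $z$ then reveals $s_i$. The complete proof is in
Appendix~\ref{app:proof}.
\end{proofsketch}

The individual ideas have precedents. The interference calculation is the one
behind Simon's algorithm~\cite{Simon} and the parity oscillations of GHZ
states~\cite{Bollinger}. The view of LPN samples as vectors biased towards a
hidden hyperplane appears in Refs.~\cite{May,CDV}. In the Hadamard basis, our
staircase of gates passes a running parity down the line, as do the automata
and Markov models of Refs.~\cite{Kearns,MR,Juba}. Reading a parity off an
evaluator is due to Kearns \textit{et al.}~\cite{Kearns}, who work with the
Kullback--Leibler divergence; see Ref.~\cite{Nietner} for total variation
distance. The last step is the self-correction of Blum, Luby and
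Rubinfeld~\cite{BLR}. None of these works is invoked in the proof.

The savings come from two choices. Firstly, the copy-or-move circuit has to act
correctly on only two basis states, so nothing needs to be compiled. Secondly,
the spare qubits output fair coins instead of zeros. The target is therefore
itself a noisy parity distribution on $n$ bits, and we can use the learned
evaluator as it stands. In particular, we never restrict it to a subcube, a
step which loses normalization and leads Ref.~\cite{Hinsche} to relax the
notion of an evaluator.

Since a learner for a class also learns each of its subclasses, we recover the
consequence drawn in Ref.~\cite{Hinsche}.

\begin{corollary}
If the LPN assumption holds, then Problem~\ref{prob} has no efficient solution
for nearest-neighbour circuits of depth $n^{\Omega(1)}$ with arbitrary
two-qubit gates.
\end{corollary}

\runin{Conclusions}
The hardness caused by one $T$-gate is already present in a cat state on an
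unknown subset of the qubits, measured in the Hadamard basis. Without the
phase $e^{i\pi/4}$, the two branches interfere perfectly and each sample is an
exact linear equation for that subset. With the phase, the visibility drops to
$1/\sqrt2$ and the equations become noisy.

We have treated only the title theorem of Ref.~\cite{Hinsche}, and not its
separate results on generators and statistical queries. Our decoder asks for
probabilities at points of its own choosing, which a generator does not
provide. It would be interesting to know whether these cat-state distributions
are also hard to learn with respect to a generator.

\onecolumngrid
\newpage
\appendix

\section{Preliminaries}

\noindent Inner products of bit strings are taken modulo $2$, and
$\tv(P,Q)=\frac12\sum_z|P(z)-Q(z)|$. The Hadamard gate satisfies
$\langle z|H^{\otimes n}\ket{v}=2^{-n/2}(-1)^{v\cdot z}$. When counting depth
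we charge three CNOTs for a SWAP, so that the only gates needed are $H$,
nearest-neighbour CNOT and one $T$. The condition $d(n)=n^{\Omega(1)}$ means
that there is a $c>0$ with $d(n)\geq n^c$ for all large $n$. Learners and the
evaluators they return are stopped when they exceed their polynomial time
bounds.

\begin{definition}[LPN at rate $\sin^2(\pi/8)$]\label{def:lpn}
A sample for the secret $s\in\{0,1\}^k$ is a pair $(x,y)$ with
$y=s\cdot x\oplus e$. Here $x\in\{0,1\}^k$ is uniform, and the independent bit
$e$ equals $1$ with probability $\sin^2(\pi/8)$. Equivalently,
\begin{equation}\label{eq:noise}
\Pr[e=b]=\frac12\left(1+\frac{(-1)^b}{\sqrt2}\right),\qquad b\in\{0,1\}.
\end{equation}
The LPN assumption is that no classical or quantum algorithm, given
independent classical samples and time $\mathrm{poly}(k)$, outputs $s$ with
probability at least $2/3$ for every $k\geq1$ and every $s$.
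\end{definition}

\noindent This follows from the assumption of Ref.~\cite{Hinsche}, that
parities are hard to learn at each constant noise rate. Indeed, an algorithm as
in Definition~\ref{def:lpn} learns the parity exactly, and a majority vote
over $O(\log(1/\delta))$ runs raises its success probability to $1-\delta$.

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\noindent\textbf{Theorem~\ref{thm}.} \textit{Let $d(n)=n^{\Omega(1)}$. If the
LPN assumption holds, then $\D_T(n,d(n))$ is not efficiently learnable with
respect to an evaluator.}

\medskip
\begin{proof}
Suppose there is an efficient learner. We use it to find an LPN secret
$s\in\{0,1\}^k$. Put $n=(k+1)^m$, where the constant $m\in\mathbb{N}$ is large
enough that $d(n)\geq3k+3$ for all $k\geq1$. Write
$a=(s,1,0,\dots,0)\in\{0,1\}^n$.

\smallskip\noindent\emph{The circuit.}
Let $G_0=\mathrm{SWAP}$, and let $G_1=\mathrm{CNOT}$ with the control on the
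left. Then $G_b\ket{00}=\ket{00}$ and $G_b\ket{10}=\ket{b1}$. Starting from
$\ket{0^n}$, apply $H$ and then $T$ to qubit $1$, which gives
$(\ket{0^n}+e^{i\pi/4}\ket{10\cdots0})/\sqrt2$. For $j=1,\dots,k$ in turn,
apply $G_{s_j}$ to qubits $j$ and $j+1$. This gate fixes $\ket{0^n}$ and sends
$\ket{s_1\cdots s_{j-1}\,1\,0^{n-j}}$ to $\ket{s_1\cdots s_j\,1\,0^{n-j-1}}$,
so we arrive at $(\ket{0^n}+e^{i\pi/4}\ket{a})/\sqrt2$. Finally, apply $H$ to
all $n$ qubits. The output distribution is
\begin{equation}\label{eq:P}
P(z)=2^{-n-1}\left|1+e^{i\pi/4}(-1)^{a\cdot z}\right|^2
    =2^{-n}\left(1+\frac{(-1)^{a\cdot z}}{\sqrt2}\right).
\end{equation}
The depth is at most $3k+3$, so $P\in\D_T(n,d(n))$.

\smallskip\noindent\emph{The samples.}
Append $n-k-1$ fair coins to an LPN sample $(x,y)$. The result equals a given
string $z$ exactly when the $n-1$ uniform bits agree with $z$ and
$e=a\cdot z$. By Eq.~\eqref{eq:noise}, this has probability $P(z)$. We can
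therefore run the learner on samples of $P$, and we do so with
$\eps=1/(18(k+1))$ and $\delta=1/6$.

\smallskip\noindent\emph{The secret.}
Suppose the learner succeeds, and returns an evaluator for $Q$. Set $h(z)=1$
if $Q(z)<2^{-n}$ and $h(z)=0$ otherwise. By Eq.~\eqref{eq:P}, every $z$ with
$h(z)\neq a\cdot z$ has $|P(z)-Q(z)|\geq2^{-n}/\sqrt2$. Hence, for uniform
$z$,
\begin{equation}\label{eq:bad}
\Pr_z\left[h(z)\neq a\cdot z\right]\leq\sqrt2\sum_z|P(z)-Q(z)|\leq3\eps .
\end{equation}
Draw a fresh uniform $r\in\{0,1\}^n$, and let $r^{(j)}$ be $r$ with bit $j$
flipped. Each of $r,r^{(1)},\dots,r^{(k)}$ is uniform. So, except with
probability at most $3\eps(k+1)=1/6$, we have $h(z)=a\cdot z$ at all these
points, and then
\begin{equation*}
h(r)\oplus h(r^{(j)})=a_j=s_j\qquad\text{for }j=1,\dots,k .
\end{equation*}
We have found $s$ with probability at least $1-1/6-1/6=2/3$. Both $n$ and
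$1/\eps$ are polynomial in $k$, and so is the running time. This contradicts
the LPN assumption.
\end{proof}

\medskip
\noindent We close with three remarks, none of which is needed for the
theorem. Firstly, the reduction is classical, so classical hardness of LPN is
enough to exclude classical learners with classical evaluators.

Secondly, hardness persists at the fixed parameters $\eps=1/20$ and
$\delta=1/6$. By Eq.~\eqref{eq:bad}, the bit $h(r)\oplus h(r^{(j)})$ then
differs from $s_j$ with probability at most $3/10$. By Hoeffding's inequality,
a majority vote over $O(\log(6k))$ independent choices of $r$ reduces this to
$1/(6k)$, and a union bound over $j$ finishes the argument.

Thirdly, the evaluator only has to return $Q(z)$ up to an additive error of
$2^{-n-5}$. Any $z$ at which $h$ can err then still has
$|P(z)-Q(z)|\geq(1/\sqrt2-1/32)\,2^{-n}>\frac23\,2^{-n}$, which gives the same
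bound $3\eps$.

\end{document}
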